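\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SEC}{\mathrm{SEC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\LCal}{\mathcal L}
\newcommand{\FCal}{\mathcal F}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Efficient Exploration for\\ Iterative Nash Preference Optimization}
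\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (NLHF) aligns a language model by solving a KL-regularized preference game. Nan, Li, Kroer and Lin proved a regret bound for an iterative NLHF method, Exploratory Nash Preference Optimization (ENPO), that avoids an exponential dependence on the inverse regularization parameter. Their proof needs a contraction toward the equilibrium, a comparison of the two directions of KL divergence, a bound on the total movement of the mirror steps, and a cancellation supplied by a pessimistic regularizer. We give a proof of about two pages that needs none of these. First, we evaluate each update at the policy it produces, which makes the regret telescope. We then control the remaining error by one quadratic inequality. The algorithm and assumptions are unchanged, and the conclusion is stronger: the prefactor $1+2e^{\eta(2V+1)}$ becomes $1$, and the pessimistic regularizer may be omitted.
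\end{abstract}

\section{Introduction}\label{sec:intro}

Human preferences over the responses of a language model need not come from a scalar reward. \emph{Nash learning from human feedback} (NLHF) accommodates such preferences by using the probability of winning a comparison as the payoff of a KL-regularized game~\citep{Munos2024}. Iterative methods approach the equilibrium by fitting one mirror descent step after another with a square loss~\citep{Zhang2025}. In the online setting, they must also decide which responses to compare.

\citet{Nan2026} showed that on-policy comparisons can take exponentially many rounds in $1/\beta$, where $\beta$ is the regularization parameter. Their remedy, \emph{Exploratory Nash Preference Optimization} (ENPO), adds an adversarial explorer and a pessimistic likelihood term modeled on supervised fine-tuning (SFT). Their main result, Theorem~3.3, bounds its regret in terms of a sequential extrapolation coefficient.

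Two parts of their proof account for most of its length. The usual mirror descent inequality evaluates a step at its starting point and leaves a movement term. To sum these terms, they prove a contraction toward the equilibrium and then reverse a KL divergence, at the price of an exponential factor. Separately, they split the regression error into a local part and an extrapolation part, and use the SFT term to cancel a quadratic remainder between the two. This raises a question: \emph{does the guarantee need either argument?}

We show that it needs neither. If a step is evaluated at its endpoint, the regularization of the game absorbs the movement within that same step. What remains is the difference between the means of the regression error under two policies of the class, and the explorer is designed to control such differences.

\medskip\noindent
\textbf{Contributions.} We reprove the ENPO guarantee in full, with explicit constants.
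\begin{enumerate}
\item First, we derive it from a one-step inequality (Lemma~\ref{lem:step}) and a routine sampling estimate (Lemma~\ref{lem:sampling}), both proved here. Beyond convexity and Cauchy--Schwarz, we use only the inequalities of Pinsker and Azuma--Hoeffding.
\item Second, the same proof removes the exponential prefactor from the bound. It also allows the SFT weight to be zero, in which case the algorithm does not need to know the extrapolation coefficient.
\end{enumerate}

\noindent
\textbf{Related work.} The algorithm, the assumptions and the original theorem are due to \citet{Nan2026}, and theirs is the only earlier proof we know. On the optimization side, the closest work is that of \citet{Sokota2023}, who prove linear convergence of exact regularized mirror descent with a constant stepsize. On the statistical side, \citet{Ye2024} pair a plug-in main policy with a second policy that maximizes uncertainty, using a fitted preference model and a minimax oracle. \citet{Zhang2026} show that pessimism is unnecessary for \emph{offline} KL-regularized games under a coverage assumption. Appendix~\ref{app:related} gives the origins of the individual steps of our proof.

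\section{Preliminaries and technical background}\label{sec:prelim}

\paragraph{Preference games.}
A prompt $\x$ is drawn from a distribution $\rho$, and a policy $\pi$ draws a response $\y\sim\pi(\cdot\mid\x)$. Prompts and responses range over countable sets. All policies below have the same support as a reference policy $\pref$ and a bounded log-ratio to it, and all ratios are taken on that support. For a function $f$ of $\tau=(\x,\y)$, write
\[
\inp{\pi}{f}:=\E_{\x\sim\rho,\ \y\sim\pi(\cdot\mid\x)}[f(\x,\y)],
\qquad
\KL(u\|v):=\inp{u}{\log(u/v)},
\]
and extend the pairing linearly in $\pi$. We write $(\tau,\tau')\sim u\otimes v$ for independent responses of $u$ and $v$ to a common prompt $\x\sim\rho$.

A comparison prefers $\y$ to $\y'$ with probability $P^\star(\y\succ\y'\mid\x)$. When a policy appears in place of a response, we average over that response. Thus $P^\star(\cdot\succ v)$ and $P^\star(u\succ\cdot)$ are functions of $\tau$, and $P^\star(u\succ v):=\inp{u}{P^\star(\cdot\succ v)}$. For $\beta>0$, the centered payoff of the game is
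\[
G(u,v):=P^\star(u\succ v)-\tfrac12-\beta\KL(u\|\pref)+\beta\KL(v\|\pref).
\]
It is convex in $v$, and $G(u,v)=-G(v,u)$ under Assumption~\ref{ass:main} below. The symmetric Nash policy $\pi^\star$ satisfies $G(u,\pi^\star)\le0$ for all $u$. The duality gap over a class $\Pi$ is
\[
\gap_\Pi(\pi):=\max_{u\in\Pi}G(u,\pi)-\min_{u\in\Pi}G(\pi,u)=2\max_{u\in\Pi}G(u,\pi).
\]
For iterates $\pi_0,\dots,\pi_{T-1}$ with uniform mixture $\bar\pi_T$, we use the two regrets of \citet{Nan2026}:
\[
\Reg_T:=\max_{u\in\Pi}\sum_{t=0}^{T-1}G(u,\pi_t),
\qquad
\Reg_T^{\rm best}:=\frac T2\,\min_{\pi\in\{\pi_0,\dots,\pi_{T-1},\bar\pi_T\}}\gap_\Pi(\pi).
\]

\paragraph{Online exploration.}
Let $\FCal:=\{\log(\pi/\pi'):\pi,\pi'\in\Pi\}$. For $\lambda>0$, the sequential extrapolation coefficient is
\begin{equation}\label{eq:sec}
\SEC(\lambda):=\sup_{g_t\in\FCal,\ u_t,v_t\in\Pi}\ \sum_{t=1}^T
\frac{\inp{u_t-v_t}{g_t}^2}{\lambda\vee\sum_{s=1}^{t-1}\E_{u_s\otimes v_s}\big[(g_t(\tau)-g_t(\tau'))^2\big]}.
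\end{equation}
This is the quantity $\mathrm{SEC}_{\mathrm{NLHF}}(\Psi,\lambda)$ of \citet{Nan2026}, a version of the coefficient of \citet{Xie2023}.

\section{ENPO and its sample efficiency}\label{sec:theory}

\subsection{Mirror descent and assumptions}

The exact mirror descent step from a policy $p$, with stepsize $\eta>0$, is the policy $p^+$ given by
\begin{equation}\label{eq:md}
\log\frac{p^+}{p}=\eta\Big(P^\star(\cdot\succ p)-\beta\log\frac{p}{\pref}\Big)-\log Z_p,
\end{equation}
where the normalizer $Z_p$ depends only on the prompt. We work under the hypotheses of \citet[Assumption~3.1]{Nan2026}.

\begin{assumption}\label{ass:main}
There are $V\ge1$ and $\varepsilon_\eta\ge0$ for which the following hold.
\begin{itemize}[leftmargin=2em]
\item \textbf{Finite class}: $|\Pi|<\infty$ and $\pref,\pi^\star\in\Pi$.
\item \textbf{Realizability}: if $p\in\Pi$ and $\KL(\pi^\star\|p)>\varepsilon_\eta$, then $p^+\in\Pi$.
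\item \textbf{Bounded log-ratios}: $|g|\le B:=V/\beta$ for all $g\in\FCal$.
\item \textbf{Symmetry}: $P^\star(\y\succ\y'\mid\x)+P^\star(\y'\succ\y\mid\x)=1$ for all $\x,\y,\y'$.
\end{itemize}
\end{assumption}

\subsection{The ENPO algorithm}

Algorithm~\ref{alg:enpo} is ENPO with the batch sizes of the original theorem, all equal to $t$ in round $t$. We index each batch by the round in which it is drawn. The pairs collected through round $t$ define the seminorm
\[
\|f\|_t^2:=\sum_{s=1}^{t}\frac1s\sum_{i=1}^{s}\big(f(\tau_{s,i})-f(\tau'_{s,i})\big)^2,
\]
which vanishes on functions of the prompt alone. Given estimates $\widehat P_t$ of $P^\star(\cdot\succ\pi_{t-1})$ at these points, the regression loss for the step~\eqref{eq:md} is
\[
\LCal_t(\pi):=\Big\|\log\frac{\pi}{\pi_{t-1}}-\eta\Big(\widehat P_t-\beta\log\frac{\pi_{t-1}}{\pref}\Big)\Big\|_t^2.
\]

\begin{algorithm}[t]
\caption{ENPO \citep{Nan2026}}\label{alg:enpo}
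\DontPrintSemicolon
\KwIn{horizon $T$, stepsize $\eta$, coefficient $\lambda$, SFT weights $\alpha_t$, reference policy $\pref$}
Set $\pi_{-1}=\pi_0=\hat\pi_0=\pref$.\;
\For{$t=1,\dots,T$}{
Draw $t$ independent pairs $(\tau_{t,i},\tau'_{t,i})\sim\pi_{t-2}\otimes\hat\pi_{t-1}$.\;
Draw $t$ independent points $\tilde\tau_{t,i}$ from $\rho$ and $\pi_{t-1}$, and write $\inp{\mu_t}{f}:=\frac1t\sum_{i=1}^tf(\tilde\tau_{t,i})$.\;
Compare each point $\tau=(\x,\y)$ in the pairs collected so far with $t$ fresh independent responses from $\pi_{t-1}(\cdot\mid\x)$. Let $\widehat P_t(\tau)$ be its fraction of wins.\;
Choose the learner and then the explorer:
\begin{align}
\pi_t&\in\argmin_{\pi\in\Pi}\ \big\{\LCal_t(\pi)-\alpha_t t\,\inp{\mu_t}{\log\pi}\big\},\label{eq:learner}\\
\hat\pi_t&\in\argmax_{u\in\Pi}\ \max_{\pi\in\Pi}\ \frac{\inp{\mu_t-u}{\log(\pi_t/\pi)}^2}{\lambda+\|\log(\pi_t/\pi)\|_t^2}.\label{eq:explorer}
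\end{align}
}
\KwOut{the mixture $\bar\pi_T$, or the policy among $\pi_0,\dots,\pi_{T-1}$ of least duality gap}
\end{algorithm}

\subsection{Sample efficiency guarantee}

\begin{theorem}\label{thm:main}
Let $T\ge1$, $\delta\in(0,1)$ and $0<\eta\le4\beta/(1+4\beta^2)$, and suppose that Assumption~\ref{ass:main} holds with $\varepsilon_\eta\le c/T$. Put $M_T:=T(T+1)(T+2)/3$ and
\[
L:=\max\big\{\log(eT),\ \log(16T|\Pi|^2/\delta),\ \log(16M_T/\delta)\big\},
\qquad
\lambda:=16(1+B^2+\beta^{-2})L^2.
\]
Fix $S\ge1\vee\SEC(\lambda)$, let $\gamma:=\sqrt{S/(\lambda T)}$, and run Algorithm~\ref{alg:enpo} with any weights $|\alpha_t|\le2/(\gamma t)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg_T^{\rm best}\le\max\left\{\frac{B+20\sqrt{S\lambda T}}{\eta},\ (1+2V)\sqrt{\frac{cT}{2}}\right\}.
\end{equation}
On the same event, if $\pi_0^+,\dots,\pi_{T-1}^+\in\Pi$, then $\Reg_T\le(B+20\sqrt{S\lambda T})/\eta$.
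\end{theorem}

The proof rests on the following inequality, valid for \emph{any} three policies $p,r,u$:
\[
\eta\,G(u,r)\le\inp{u}{\log(r/p)}+\inp{r-u}{\log(r/p^+)}.
\]
With $p=\pi_{t-1}$ and $r=\pi_t$, the first term telescopes and the second is linear in the regression error. The complete argument is in Appendix~\ref{app:proof}.

\paragraph{Discussion.}
Theorem~3.3 of \citet{Nan2026} concerns the choices $\eta=2\beta/(1+4\beta^2)$, $S=1\vee\SEC(\lambda)$ and $\alpha_t=2/(\gamma t)$. It asserts that, with probability at least $1-\delta$,
\[
\Reg_T^{\rm best}\le\max\left\{\frac{1+2e^{\eta(2V+1)}}{\eta}\big(B+20\sqrt{S\lambda T}\big),\ (1+4V)\sqrt{\frac{cT}{2}}\right\}.
\]
This follows from~\eqref{eq:main} term by term. The last sentence of Theorem~\ref{thm:main} likewise implies their bound on $\Reg_T$ under exact realizability (their Theorem~B.10).

The two proofs separate at the choice of $r$. Their one-step inequality (Lemma~B.15) is the case $r=p$ of ours, whose right side contains the movement $\KL(p\|p^+)$. Summing this term takes their contraction, KL-reversal and movement lemmas (B.16, B.17 and B.21), none of which has a counterpart here. Their decomposition and cancellation of the regression error (B.14 and B.18--B.20) give way to the few inequalities in Steps~2 and~3 below and the last paragraph of the proof of Lemma~\ref{lem:sampling}.

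Our argument treats the SFT term as a perturbation of least squares. In particular, $\alpha_t=0$ is allowed, and the algorithm then uses neither $\gamma$ nor $S$. This concerns the regret bound only; the term may still be useful in practice.

\section{Conclusion}

The regret guarantee of ENPO follows from one telescoping inequality and one quadratic inequality, together with standard concentration. The equilibrium enters only when an iterate comes so close to it that realizability may fail. The proof also shows that, of the two mechanisms in ENPO, the adversarial explorer alone suffices for the bound. We have kept the original batch sizes and have not addressed whether they can be reduced.

\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Mirror descent in games.}
Evaluating regret at a point reached after a step, so that the movement cancels, is the principle of mirror prox~\citep{Nemirovski2004}. That method uses a second gradient evaluation, whereas here the regularization of the game suffices. Bounding a skew-symmetric form in three points by the regularizer is the idea behind area convexity~\citep{Sherman2017} and relative Lipschitzness~\citep{Cohen2021}. Absorbing such a term into the regularization of the game is the mechanism of the contraction proofs of \citet{Sokota2023} and \citet[Lemma~B.16]{Nan2026}, and our stepsize threshold already appears in the latter. Those results compare an exact step with the equilibrium. Lemma~\ref{lem:step} leaves both the comparator and the endpoint arbitrary, so it applies directly to the regret of the computed iterates.

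\paragraph{Regression and exploration.}
\citet{Gao2024} analyze regression on pairwise differences as an inexact mirror step. Summing extrapolation errors by Cauchy--Schwarz is the standard use of the SEC~\citep{Xie2023,Xie2025}. From \citet{Nan2026} we keep the case distinction at the $\varepsilon_\eta$-neighborhood of $\pi^\star$, the three concentration events, and the comparison of the explorer's objective with the SEC. Lipschitz estimates for the gap, like the one in Case~1 below, appear in their Lemma~B.8 and in \citet[Lemma~6]{Zhang2026}. The steps we add are Lemma~\ref{lem:step} and the sign argument in Step~2 that disposes of the SFT term.

\section{Theoretical analysis of the sample efficiency guarantee}\label{app:proof}

\subsection{Additional notation}

Let $q_t:=\pi_{t-1}^+$ be the exact target in round $t$, and let $f_t:=\log(\pi_t/q_t)$ be the regression error. Let $w_t$ be the optimal value of the explorer's problem~\eqref{eq:explorer}. Put
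\[
D_t:=\max_{u\in\Pi}\big|\inp{\mu_t-u}{f_t}\big|,
\qquad
D:=\sum_{t=1}^TD_t,
\qquad
A:=\sqrt{S\lambda T}=\frac S\gamma.
\]
Note that $\eta\le1\le A$ and $\sum_{t\le T}1/t\le L$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof strategy.}
An iterate close to $\pi^\star$ gives the second term of~\eqref{eq:main}. If there is none, we bound the regret by $D$ and then bound $D$ in terms of itself. The two lemmas used are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sampling}, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\LCal_t(q_t)\le\frac\lambda4\quad\text{for all }t\le T,
\qquad\text{and}\qquad
\sum_{t=1}^Tw_t\le\frac94S.
\end{equation}
We argue deterministically on this event. By realizability, at least one of the following two cases occurs.

\medskip\noindent
\emph{Case 1: some $p\in\{\pi_0,\dots,\pi_{T-1}\}$ has $\KL(\pi^\star\|p)\le c/T$.}
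Fix $u\in\Pi$. The convex function $G(u,\cdot)$ has gradient $h=P^\star(u\succ\cdot)+\beta\log(p/\pref)$ at $p$, up to an additive constant, and $h$ takes values in $[-V,1+V]$. By convexity and Pinsker's inequality,
\[
G(u,p)\le G(u,\pi^\star)+\inp{p-\pi^\star}{h}\le0+(1+2V)\sqrt{\KL(\pi^\star\|p)/2}.
\]
Hence $\Reg_T^{\rm best}\le(1+2V)\sqrt{cT/2}$.

\medskip\noindent
\emph{Case 2: $q_1,\dots,q_T\in\Pi$.}
Convexity gives $\Reg_T^{\rm best}\le T\max_{u\in\Pi}G(u,\bar\pi_T)\le\Reg_T$. It remains to show that $\eta\Reg_T\le B+20A$, which also proves the last sentence of the theorem.

\smallskip\noindent
\emph{Step 1: telescoping.}
Fix $u\in\Pi$. Since $\pi_t\in\Pi$ as well, we have $\inp{\pi_t-u}{f_t}\le2D_t$. Lemma~\ref{lem:step} with $p=\pi_{t-1}$ and $r=\pi_t$ therefore gives
\[
\eta\,G(u,\pi_t)\le\inp{u}{\log(\pi_t/\pi_{t-1})}+2D_t.
\]
Sum over $1\le t\le T-1$. Using $\log(\pi_{T-1}/\pi_0)\le B$ and $G(u,\pi_0)=G(u,\pref)\le\frac12$, we obtain
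\begin{equation}\label{eq:telescope}
\eta\Reg_T\le\tfrac12+B+2D.
\end{equation}

\smallskip\noindent
\emph{Step 2: the learner.}
Nonnegativity of KL divergence says that $\inp{q_t}{f_t}\le0\le\inp{\pi_t}{f_t}$. Both of these means are within $D_t$ of $\inp{\mu_t}{f_t}$, because $q_t,\pi_t\in\Pi$. Hence $|\inp{\mu_t}{f_t}|\le D_t$. Comparing $\pi_t$ with $q_t$ in~\eqref{eq:learner} now gives
\[
\LCal_t(\pi_t)\le\LCal_t(q_t)+\alpha_tt\,\inp{\mu_t}{f_t}\le\frac\lambda4+\frac{2D_t}\gamma.
\]
The functions inside the seminorm in $\LCal_t(\pi_t)$ and $\LCal_t(q_t)$ differ by $f_t$, so
\[
\|f_t\|_t^2\le2\LCal_t(\pi_t)+2\LCal_t(q_t)\le\lambda+\frac{4D_t}\gamma.
\]

\smallskip\noindent
\emph{Step 3: the explorer.}
Taking $\pi=q_t$ in~\eqref{eq:explorer} shows that
\[
D_t^2\le w_t\big(\lambda+\|f_t\|_t^2\big)\le w_t\big(2\lambda+4D_t/\gamma\big).
\]
Take square roots and sum over $t$. By Cauchy--Schwarz and~\eqref{eq:event},
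\[
D^2\le\frac94S\Big(2\lambda T+\frac{4D}\gamma\Big)=\frac92A^2+9AD.
\]
Thus $2D\le(9+\sqrt{99})A\le19A$, and~\eqref{eq:telescope} yields $\eta\Reg_T\le B+20A$.
\end{proof}

\subsection{Auxiliary lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

The first lemma comes from expanding the payoff around the pair $(p,p)$.

\begin{lemma}[One-step inequality]\label{lem:step}
If $0<\eta\le4\beta/(1+4\beta^2)$, then for all policies $p,r,u$,
\[
\eta\,G(u,r)\le\inp{u}{\log(r/p)}+\inp{r-u}{\log(r/p^+)}.
\]
\end{lemma}

\begin{proof}
The bilinear form
\[
a(u,v):=\E_{\x\sim\rho}\sum_{\y,\y'}u(\y\mid\x)\,v(\y'\mid\x)\Big(P^\star(\y\succ\y'\mid\x)-\frac12\Big)
\]
is skew-symmetric, so $a(u,r)=a(u-r,p)+a(u-p,r-p)$. Also, for $v\in\{u,r\}$,
\[
\KL(v\|\pref)=\KL(v\|p)+\inp{v}{\log(p/\pref)}.
\]
Substitute these identities into $G(u,r)$ and use~\eqref{eq:md}. Since $\inp{u-r}{\log Z_p}=0$, we get
\begin{equation}\label{eq:expansion}
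G(u,r)=\frac1\eta\inp{u-r}{\log(p^+/p)}+a(u-p,r-p)-\beta\KL(u\|p)+\beta\KL(r\|p).
\end{equation}
The coefficients of $a$ lie in $[-\frac12,\frac12]$. Writing $u_\x$ for $u(\cdot\mid\x)$, the AM--GM and Pinsker inequalities give
\begin{align*}
a(u-p,r-p)&\le\tfrac12\,\E_\x\big[\|u_\x-p_\x\|_1\|r_\x-p_\x\|_1\big]\\
&\le\E_\x\Big[\tfrac\beta2\|u_\x-p_\x\|_1^2+\tfrac1{8\beta}\|r_\x-p_\x\|_1^2\Big]
\le\beta\KL(u\|p)+\tfrac1{4\beta}\KL(r\|p).
\end{align*}
The stepsize condition reads $\eta(\beta+\frac1{4\beta})\le1$. Hence~\eqref{eq:expansion} implies
\[
\eta\,G(u,r)\le\inp{u-r}{\log(p^+/p)}+\KL(r\|p).
\]
This is the claim, since $\log(p^+/p)=\log(r/p)-\log(r/p^+)$ and $\KL(r\|p)=\inp{r}{\log(r/p)}$.
\end{proof}

The second lemma contains all of the probability. It does not use realizability, so the case distinction above involves no conditioning.

\begin{lemma}[Sampling]\label{lem:sampling}
With the parameters of Theorem~\ref{thm:main}, the event~\eqref{eq:event} has probability at least $1-\delta$.
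\end{lemma}

\begin{proof}
We use the Azuma--Hoeffding inequality~\citep{Hoeffding1963,Azuma1967} in the following form. If $X_1,\dots,X_n$ are adapted to a filtration and $X_i$ lies in a fixed interval of length $\ell_i$, then with probability at least $1-2e^{-L}$,
\[
\Big|\sum_{i}\big(X_i-\E[X_i\mid\text{past}]\big)\Big|\le\Big(\frac L2\sum_i\ell_i^2\Big)^{1/2}.
\]
Apply it for each $t\le T$, each $g\in\FCal$, and each of the at most $t(t+1)$ points $\tau$ compared in round $t$. These points are fixed before the comparisons of that round are drawn. We obtain
\begin{align}
\big|\widehat P_t(\tau)-P^\star(\tau\succ\pi_{t-1})\big|&\le\sqrt{L/(2t)},\label{eq:labels}\\
\big|\inp{\mu_t-\pi_{t-1}}{g}\big|&\le B\sqrt{2L/t},\label{eq:means}\\
\sum_{s=0}^{t-1}\E_{\pi_{s-1}\otimes\hat\pi_s}\big[(g(\tau)-g(\tau'))^2\big]-\|g\|_t^2&\le\sqrt8\,B^2L\le\lambda.\label{eq:squares}
\end{align}
In~\eqref{eq:labels} and~\eqref{eq:means} there are $t$ terms, with $\ell_i=1/t$ and $\ell_i=2B/t$ respectively. In~\eqref{eq:squares}, each round $j\le t$ contributes $j$ terms with $\ell_i=4B^2/j$, so $\sum_i\ell_i^2\le16B^4L$. The probability that any of these bounds fails is at most $2e^{-L}(M_T+2T|\Pi|^2)\le3\delta/8$. Suppose that none fails.

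By~\eqref{eq:md} and~\eqref{eq:labels},
\[
\LCal_t(q_t)=\eta^2\big\|P^\star(\cdot\succ\pi_{t-1})-\widehat P_t\big\|_t^2\le t\cdot4\cdot\frac L{2t}=2L\le\frac\lambda4.
\]

Finally, $w_t=\inp{\mu_t-\hat\pi_t}{g_t}^2/(\lambda+\|g_t\|_t^2)$ for some $g_t\in\FCal$. Bounding the numerator by~\eqref{eq:means} and the denominator by~\eqref{eq:squares}, we get
\[
w_t\le\frac{2\inp{\pi_{t-1}-\hat\pi_t}{g_t}^2}{\lambda\vee\sum_{s=1}^{t-1}\E_{\pi_{s-1}\otimes\hat\pi_s}\big[(g_t(\tau)-g_t(\tau'))^2\big]}+\frac{4B^2L}{\lambda t}.
\]
Sum over $t$ and use~\eqref{eq:sec} with $u_t=\pi_{t-1}$ and $v_t=\hat\pi_t$:
\[
\sum_{t=1}^Tw_t\le2\,\SEC(\lambda)+\frac{4B^2L^2}{\lambda}\le2S+\frac14\le\frac94S.\qedhere
\]
\end{proof}

\end{document}
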